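# Nearly Optimal Stability Constants for Laplacian Space-Time Graph Neural Networks under Time-Correlated Edge Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The known stability bound for space-time graph neural networks (ST-GNNs) under random edge sampling grows linearly with the number of nodes $N$. We determine how far it can be improved when the shift is the Laplacian $S$, the filter conditions are imposed on the graph frequencies $[0,\|S\|]$, and the sampled graphs may depend on one another. For filters of order $K$, the optimal factor is $\min\{N,\sqrt n\log 2K\}$, where $n=\min\{N,K\}$, up to constants and powers of $\log 2n$. Linear growth is thus unavoidable for exponentially long filters, while roughly its square root suffices for filters of polynomial length. For $L$-layer networks with frequency responses bounded by one, the optimal size-independent factor is $K^{L/2}$, up to $(\log K)^{O(L)}$ for large $K$. In particular, the known network bound fails for dependent sequences at three layers.

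**Index Terms**: ST-GNNs, stability analysis, lower bounds, correlated graph perturbations

## 1. Introduction

Stability bounds for graph neural networks (GNNs) control how much the output of a trained model moves when its graph changes [1]. They justify executing a model on graphs that were not seen in training, and their constants guide the choice of architecture. This second use calls for lower bounds, since a parameter may enter a constant only through the method of proof.

In distributed systems, the graph can change at every exchange between neighbors. Random edge sampling [2] is the usual model for this effect. Gao, Isufi and Ribeiro [3] proved mean-square stability of GNNs in that model and named correlated edges as a topic for further study. Other probabilistic analyses [4, 5, 6] compare the nominal graph with a single perturbed graph, and so do not treat products of different shifts.

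The closest work is that of Hadou, Kanatsoulis and Ribeiro [7], who extend [3] to time-varying signals. For the Laplacian, they state first-order bounds with the factor $2N$ for space-time graph filters (STGFs) and $2NL^2$ for ST-GNNs. Their statements prescribe the probability of each edge but not the joint law of successive graphs. We know of no published matching lower bounds. In this paper, each graph has independent edges and the joint law is arbitrary. We make the following contributions for the Laplacian shift, with graph frequencies in $[0,\|S\|]$.

**(C1)** We find the optimal STGF constant for all $N$ and $K$, up to powers of $\log\min\{N,K\}$. The upper bound has no remainder term, and the lower bound holds on graphs of bounded degree.

**(C2)** We show that the factor $N$ is optimal up to an absolute constant when $K\ge 2^N$.

**(C3)** We show that the optimal size-independent ST-GNN constant grows by about $\sqrt K$ per layer, even when all frequency responses are bounded by one.

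The lower bounds use dependence between successive graphs. We make no optimality claim for independent sequences or for the adjacency shift. Proofs not given in the text are in the appendices.

## 2. Space-Time Graph Neural Networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $N$ nodes and at least one edge. Let $S$ be its Laplacian and $\rho=\|S\|\ge2$. For a signal $X\in\mathbb R^{N\times T}$ and the cyclic time shift $\mathbf C$, an STGF of order $K$ has the nominal and perturbed outputs

$$
Y=\sum_{k=0}^K h_kS^kX\mathbf C^k,\qquad \tilde Y=\sum_{k=0}^K h_kS_k\cdots S_1X\mathbf C^k. \tag{1}
$$

Here $S_k$ is the Laplacian of the subgraph $\mathcal G_k$ available at hop $k$.

An ST-GNN has $L$ layers, each with $F$ input and $F$ output features. Every output feature is a sum of $F$ filtered input features, passed through a pointwise nonlinearity $\sigma$. As in [7], all layers use the same sequence $S_1,\dots,S_K$. We write $\Phi$ and $\tilde\Phi$ for the nominal and perturbed outputs, and Frobenius norms include all features.

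Logarithms are in base two. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3. Generalized Integral Lipschitz Filters

Following [3, 7], the generalized frequency response of (1) is

$$
h(\lambda,\omega)=\sum_{k=0}^K h_ke^{\mathrm ik\omega}\lambda_1\cdots\lambda_k .
$$

The $r$-th entry of its Lipschitz gradient $\nabla h(\lambda,\lambda',\omega)$ is $\partial h/\partial\lambda_r$ evaluated at $(\lambda_1,\dots,\lambda_r,\lambda'_{r+1},\dots,\lambda'_K)$.

**Assumption 1** (Generalized integral Lipschitz filter). For all $\lambda,\lambda'\in[0,\rho]^K$ and all real $\omega$,

$$
\|\nabla h(\lambda,\lambda',\omega)\|_2\le C_L,\qquad \|\lambda\odot\nabla h(\lambda,\lambda',\omega)\|_2\le C_L .
$$

This is the assumption of [7] with the range of graph frequencies made explicit. Some range is needed, because only constant responses satisfy it on all of $\mathbb R^K$. We use $[0,\rho]$, the smallest interval that contains the Laplacian spectra of all subgraphs.

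The assumption has a simple description through the normalized coefficients and their tails,

$$
a_k=h_k\rho^k,\qquad \tau_r(\omega)=\sum_{k\ge r}a_ke^{\mathrm ik\omega},\qquad \tau_r^*(\omega)=\max_{s\ge r}|\tau_s(\omega)| .
$$

Sequence norms are taken over $r\ge1$.

**Lemma 1** (Tail description). *The smallest admissible $C_L$ satisfies*

$$
\tfrac12\sup_\omega\|\tau^*(\omega)\|_2\le C_L\le2\sup_\omega\|\tau^*(\omega)\|_2 .
$$

In particular, $|\tau_r(\omega)|\le2C_L/\sqrt r$ at every time frequency. This uniformity in $\omega$ comes from the space-time form of the assumption, and it is the source of the square root below.

## 4. Optimal Stability to Stochastic Graph Perturbations

We first fix the perturbation model.

**Definition 1** (RES sequence). Random subgraphs $\mathcal G_1,\dots,\mathcal G_K$ form a random edge sampling (RES) sequence if each $\mathcal G_k$ keeps the edges of $\mathcal G$ independently with probability $p$. Their joint law is otherwise arbitrary. We write $q=1-p$.

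Let $\Gamma(N,K)$ be the smallest number such that

$$
\mathbb E\|\tilde Y-Y\|_F^2\le\Gamma(N,K)\,C_L^2\,q\,\|X\|_F^2
$$

for all graphs with at most $N$ nodes, all filters of order at most $K$ satisfying Assumption 1, all $p$, all RES sequences and all signals.

**Theorem 1** (Optimal STGF stability). *Let $N\ge2$, $K\ge1$ and $n=\min\{N,K\}$. Then*

$$
\frac{c\,\min\{N,\sqrt n\log2K\}}{(\log2n)^C}\le\Gamma(N,K)\le\min\Big\{N-1,\;C\sqrt{n\log2n}\,\log2K\Big\}. \tag{2}
$$

*Moreover, $\Gamma(N,K)\ge cN$ when $K\ge2^N$. Each lower bound is witnessed by one graph, filter and signal for all sufficiently small $q$. The graph has bounded degree for (2) and is complete for the bound $cN$.*

Since the examples are fixed as $q\to0$, allowing a remainder $\mathcal O(q^2)$ as in [7] does not evade the lower bounds. Up to powers of $\log 2n$, the constant is $\sqrt K$ for $K\le N$, then $\sqrt N\log K$ until $K$ reaches $2^{\sqrt N}$, and $N$ afterwards. Growth of order $N$ requires $\log2K\ge c\sqrt{N/\log2N}$.

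For networks, we add the remaining conditions of [7] and the usual normalization $\sigma(0)=0$.

**Assumption 2.** The nonlinearity is $C_\sigma$-Lipschitz with $\sigma(0)=0$, and every filter satisfies $|h(\lambda,\omega)|\le1$ on $[0,\rho]^K\times\mathbb R$.

**Theorem 2** (Optimal ST-GNN stability). *Under Assumptions 1 and 2, every ST-GNN with filters of order at most $K$ satisfies, for every RES sequence,*

$$
\mathbb E\|\tilde\Phi-\Phi\|_F^2\le(C\sqrt K)^L(\log2K)^{3/2}\,(C_\sigma F)^{2L}C_L^2\,q\,\|X\|_F^2. \tag{3}
$$

*Conversely, let $K$ exceed an absolute constant, and let $L,F\ge1$ and $C_\sigma>0$. There are a bounded-degree graph with at most $K$ nodes, such a network with $\sigma=C_\sigma\tanh$ and $C_L>0$, and an input $X\ne0$ with the following property. For every sufficiently small $q$, some RES sequence gives*

$$
\mathbb E\|\tilde\Phi-\Phi\|_F^2\ge\Big(\frac{\sqrt K}{(\log K)^C}\Big)^{L}(C_\sigma F)^{2L}C_L^2\,q\,\|X\|_F^2. \tag{4}
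$$

For $L=3$ and large $K$, the first factor in (4) exceeds $18K\ge2NL^2$. Theorem 2 of [7] therefore cannot hold for all sequences in Definition 1 under these assumptions. The reason is that the shifts do not commute: a filter whose response is bounded by one can have operator norm about $K^{1/4}$ over a sequence of subgraphs.

## 5. Worst-Case Examples

In our examples, edge drops make the diffused signal oscillate in step with the filter coefficients. The coefficients follow the Rudin–Shapiro signs $\epsilon_1,\epsilon_2,\ldots\in\{\pm1\}$, which satisfy [8]

$$
\Big|\sum_{k=1}^l\epsilon_ke^{\mathrm ik\theta}\Big|\le5\sqrt l\qquad\text{for all } l \text{ and }\theta. \tag{5}
$$

The filter is then small at every time frequency, although it responds strongly to this one sign pattern.

Write $P=S/\rho$, $P_k=S_k/\rho$ and $x_k=P_k\cdots P_1x$. A *word* is a finite list of edges. To *run* it, we drop its edges in order, one per hop and each for that hop only. Any number of intact hops may be inserted.

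**Definition 2** (Oscillator). An $(M,B,W,\beta)$-oscillator consists of a graph, a real unit vector $x=Px$, and $B$ programs. A program is a list of words numbered $0,\dots,2M$. Word $0$ has length at most $2MW$, and the others have length at most $W$. We require two properties.

1. No two programs have the same edge at the same position of the same word.
2. Each program has a real vector $z=Pz$ with $\|z\|\le1$ such that, in every run from $x$, the values $y_t$ of $z^\top x_k$ at the end of word $t$ satisfy $\epsilon_i(y_{2i-1}-y_{2i})\ge\beta>0$ for $i=1,\dots,M$.

**Lemma 2** (Resonance). *Given an oscillator and an integer $1\le J\le M$, there is a filter of order $2MW4^J$ with $C_L\le C$ and the following property. For $X=x\mathbf 1^\top$ and every sufficiently small $q$, some RES sequence gives*

$$
\mathbb E\|\tilde Y-Y\|_F^2\ge\frac{JB\beta^2}{2W}\,q\,\|X\|_F^2 .
$$

We build two oscillators. In both, we use the signs $\chi_{2i-1}=\epsilon_i$ and $\chi_{2i}=-\epsilon_i$.

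**The complete graph.** Let $N\ge6$, $M=\lfloor N/6\rfloor$ and $\xi=(4M)^{-1/2}$. Choose distinct nodes $v_a,v_a^+,v_a^-$ for $a\in\mathbb Z_{2M}$. Let $x=\pm\xi$ on $v_a^\pm$ and $x=0$ elsewhere. Here $P$ is the identity on vectors of zero sum. On such vectors, dropping an edge preserves the sum of its endpoint values and multiplies their difference by $1-2/N$.

For $(a,b)\in\mathbb Z_{2M}^2$, let word $0$ be empty, and let word $t$ repeat the edge $\{v_a,v_{b+t}^{\chi_t}\}$ exactly $N$ times. Property 1 is immediate. Let $z$ be the indicator of $v_a$ minus $\mathbf 1/N$. Each word connects $v_a$ to an untouched node, so

$$
y_t=(1-\vartheta)y_{t-1}+\vartheta\chi_t\xi,\qquad \vartheta=\tfrac12\big(1-(1-2/N)^N\big)\in[0.43,0.5].
$$

It follows that $|y_t|\le\xi$ and $\epsilon_iy_{2i-1}\ge(2\vartheta-1)\xi$. Hence

$$
\epsilon_i(y_{2i-1}-y_{2i})=\vartheta(\epsilon_iy_{2i-1}+\xi)\ge2\vartheta^2\xi\ge\xi/3 .
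$$

This is an $(M,4M^2,N,\xi/3)$-oscillator. Lemma 2 with $J=M$ gives $\Gamma\ge cM^2/N\ge cN$ at order $2MN4^M\le2^N$.

**A bounded-degree graph.** Shorter filters require oscillations of constant amplitude that lose almost no energy. Projecting successively onto many nearby lines rotates a vector with little loss. This is the Zeno effect, which Paszkiewicz and Kopecká [9, 10] simulate with long products of a few fixed projections. We need a simulation that is nearly optimal in both length and dimension. We obtain it from a Gray code, using the repeated folding that also underlies the polyhedral approximation of Ben-Tal and Nemirovski [11].

**Lemma 3** (Gray-code oscillator). *For $m=2^\ell$ with $\ell\ge15$, there is an oscillator on a simple graph of bounded degree with $\mathcal O(m^2\ell)$ nodes and*

$$
M=\lfloor m/(80\ell)\rfloor,\qquad B=m^2,\qquad W=\mathcal O(m\ell^8),\qquad\beta=1/10 .
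$$

Appendix E derives the lower bounds (2) and (4) from this oscillator.

## 6. Conclusions

We determined, up to logarithmic factors, the stability constants of Laplacian STGFs and of fixed-depth ST-GNNs when successive sampled graphs may be dependent. The linear factor in the graph size is necessary for exponentially long filters and can be reduced to about its square root for filters of polynomial length. Each layer costs a factor of about $\sqrt K$, which a bound on the frequency response does not prevent. Finding the exact powers of the logarithms is left for future work.

## Appendix A. Proof of Lemma 1

Put $\lambda'=\rho\mu$. The $r$-th entry of the gradient is $\rho^{-r}\lambda_1\cdots\lambda_{r-1}g_r$, where

$$
g_r=\sum_{k\ge r}a_ke^{\mathrm ik\omega}\mu_{r+1}\cdots\mu_k .
$$

Since $\rho\ge1$, the smallest $C_L$ is the supremum of $\|g\|_2$ over $\mu\in[0,1]^K$ and $\omega$. Each $g_r$ is a convex combination of the numbers $\tau_r-\tau_s$ with $s>r$. Thus $|g_r|\le2\tau_r^*$, which proves the upper bound.

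Taking $\mu=\mathbf 1$ gives $\|\tau\|_2\le C_L$. Now fix $\omega$, and put $\mu_s=0$ if $|\tau_s|=\tau_s^*$ and $\mu_s=1$ otherwise. If $|\tau_r|<\tau_r^*$, the first $s>r$ with $\mu_s=0$ satisfies $|\tau_s|=\tau_r^*$ and $g_r=\tau_r-\tau_s$. Hence $\tau_r^*\le|\tau_r|+|g_r|$ for every $r$, and $\|\tau^*\|_2\le2C_L$. ∎

## Appendix B. Proofs of the Upper Bounds

Diagonalizing $\mathbf C$ reduces the filter bounds to one frequency $\omega$ and a unit vector $x\in\mathbb C^N$. Put

$$
\Delta_r=P-P_r,\qquad u_k=P^kx,\qquad e_k=x_k-u_k,
$$

with $P_r=P$ for $r>K$. We have $0\preceq P_r\preceq P\preceq I$ and $\mathbb E\Delta_r\preceq qP$. Every matrix $0\preceq A\preceq I$ satisfies

$$
\|y-Ay\|^2\le y^*(I-A)y\le\|y\|^2-\|Ay\|^2. \tag{6}
$$

For a finitely supported sequence $U$, let $Z(U)=\sum_{r\ge1}U_r(e_r-e_{r-1})$. The filter error is $Z(\tau)$.

**Lemma 4.** *We have $\mathbb E\|Z(\tau)\|^2\le(N-1)C_L^2q$ and $\mathbb E\|Z(U)\|^2\le4nq\|U\|_2^2$. Moreover, $R_k=\max_{i\le k}\|e_i\|$ satisfies $R_k\le2$, $\mathbb ER_k\le qNk$ and $\mathbb ER_k^2\le qk$.*

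*Proof.* Clearly $R_k\le2$. The recursion $e_r=Pe_{r-1}-\Delta_rx_{r-1}$ gives $R_k\le\sum_{r\le k}\operatorname{tr}\Delta_r$, so $\mathbb ER_k\le qNk$. It also gives $Z(U)=-\sum_rG_r(P)\Delta_rx_{r-1}$, where

$$
G_r(\mu)=\sum_{k\ge r}(U_k-U_{k+1})\mu^{k-r}=U_r-(1-\mu)\sum_{i\ge1}\mu^{i-1}U_{r+i}.
$$

For $\mu\in[0,1]$ we have $\|G(\mu)\|_2\le2\|U\|_2$. If $U=\tau$, then $\|G(\mu)\|_2\le C_L$ by Appendix A.

Since $\Delta_r\preceq I-P_r$, (6) gives $\sum_rx_{r-1}^*\Delta_rx_{r-1}\le1$. By Cauchy–Schwarz,

$$
\mathbb E\|Z(U)\|^2\le\mathbb E\sum_r\|G_r(P)\Delta_r^{1/2}\|_F^2\le q\sum_\mu\mu\|G(\mu)\|_2^2 .
$$

The last sum runs over the eigenvalues of $P$, of which at most $N-1$ are nonzero. This proves the first claim, and the second with $N$ in place of $n$.

Next write $e=e_{r-1}$, $u=u_{r-1}$ and

$$
d_r=e_{r-1}-e_r=(I-P)e+\Delta_r(e+u)=(I-P_r)e+\Delta_ru .
$$

The block row $[(I-P)^{1/2},\Delta_r^{1/2}]$ is a contraction, so $\|d_r\|^2\le e^*(I-P)e+(e+u)^*\Delta_r(e+u)$. Expanding $\|e-d_r\|^2$ yields

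$$
\|e_r\|^2+e^*(I-P_r)e\le\|e\|^2+u^*\Delta_ru .
$$

Let $\Sigma_k=\sum_{r\le k}u_{r-1}^*\Delta_ru_{r-1}$, so that $\mathbb E\Sigma_k\le qk$. Summing the last inequality gives $R_k^2\le\Sigma_k$. Together with $\|d_r\|^2\le2e^*(I-P_r)e+2u^*\Delta_ru$, it also gives $\sum_r\|d_r\|^2\le4\Sigma_K$. Cauchy–Schwarz now shows that $\mathbb E\|Z(U)\|^2\le4Kq\|U\|_2^2$. ∎

**Lemma 5.** *Suppose that $|\tau_r(\omega')|\le\eta$ for all $r\ge s$ and all $\omega'$. For positive integers $b,w$, the restriction of $\tau(\omega)$ to $[s,s+bw)$ equals $U+V$, where both sequences vanish outside that interval and*

$$
\|U\|_2^2\le\eta^2(w-1)/2,\qquad\sum_{r\in\mathbb Z}|V_r-V_{r+1}|\le3\eta\sqrt b .
$$

*Proof.* The Fourier transform of $(a_ke^{\mathrm ik\omega})_{k\ge s}$ is bounded by $\eta$. Convolving this sequence with an interval of length $\delta$ and using Parseval's identity gives

$$
\sum_{r\ge s}|\tau_r-\tau_{r+\delta}|^2\le\eta^2\delta .
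$$

Cut the interval into $b$ cells of length $w$, and let $V$ be the mean of $\tau$ on each cell. Within a cell, $\sum|U_r|^2=w^{-1}\sum_{r<r'}|\tau_r-\tau_{r'}|^2$. Hence $\|U\|_2^2\le w^{-1}\sum_{\delta<w}\eta^2\delta$.

By Jensen's inequality and the case $\delta=w$, the squared interior jumps of $V$ sum to at most $\eta^2$. Their moduli therefore sum to at most $\eta\sqrt b$. The two end jumps are at most $\eta$ each. ∎

**Proof of the upper bound in (2).** The bound $N-1$ is in Lemma 4. For the other bound, normalize $C_L=1$ and let $M$ be a power of two. Cover $[1,K]$ by the intervals $[2^j,2^{j+1})$ for $0\le j<J$, where $J\le\log2K$.

On interval $j$, apply Lemma 5 with $\eta=2^{1-j/2}$ and $w=\max\{1,2^j/M\}$. Adding the pieces gives $\tau=U+V$ with $\|U\|_2^2\le2J/M$. Summation by parts gives

$$
\|Z(V)\|\le6\sqrt M\sum_j\xi_j,\qquad \xi_j=2^{-j/2}R_{2^{j+1}} .
$$

By Lemma 4, $\mathbb E\xi_i\xi_j\le q\min\{2,\,4N2^{-|i-j|/2}\}$. Therefore

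$$
\mathbb E\Big(\sum_j\xi_j\Big)^2\le CqJ\min\{J,\log2N\}\le CqJ\log2n .
$$

Applying Lemma 4 to $U$ as well, we obtain $\mathbb E\|Z(\tau)\|^2\le CqJ\,(n/M+M\log2n)$. Choose $M$ within a factor two of $\sqrt{n/\log2n}$. ∎

**Proof of (3).** Assumption 2 gives $|\tau_0|\le1$. It also gives $|\tau_r|\le2$, by comparing $\lambda=\rho\mathbf 1$ with the same vector after setting $\lambda_r=0$.

The perturbed output is $\tau_0x+\sum_{r\ge1}\tau_r(x_r-x_{r-1})$, and (6) gives $\sum_r\|x_r-x_{r-1}\|^2\le1$. Apply Lemma 5 with $s=1$ and $b=w=\lceil\sqrt K\rceil$. Use Cauchy–Schwarz for $U$ and summation by parts for $V$. Every perturbed filter then has norm at most $1+\sqrt{2w}+6\sqrt w\le13K^{1/4}$.

We finish with the usual layerwise comparison [1]. Nominal filters have norm at most one, so the nominal features after layer $l$ have norm at most $(C_\sigma F)^l\|X\|_F$. The root-mean-square deviation $\delta_l$ after layer $l$ thus satisfies $\delta_0=0$ and

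$$
\delta_l\le C_\sigma F\Big(13K^{1/4}\delta_{l-1}+C_L\sqrt{\Gamma q}\,(C_\sigma F)^{l-1}\|X\|_F\Big).
$$

Iterating and using $\Gamma\le C\sqrt K(\log2K)^{3/2}$ proves (3). ∎

## Appendix C. Proof of Lemma 2

*The filter.* For $0\le j<J$, put $w_j=W4^j$. Block $j$ consists of the hops in $(4Mw_j,8Mw_j]$, cut into $4M$ slots of length $w_j$. For $i=1,\dots,M$, set

$$
a_k=\frac{\epsilon_i}{Mw_j^{3/2}}\ \text{ on slot }4i-2,\qquad a_k=-\frac{\epsilon_i}{Mw_j^{3/2}}\ \text{ on slot }4i .
$$

All other coefficients vanish. The coefficients in each block sum to zero, so $Y=0$.

*Its Lipschitz constant.* Fix $|\omega|\le\pi$, and let $\gamma_j=\min\{w_j|\omega|,1/(w_j|\omega|)\}$. The Fourier transform of slots $4i-3,\dots,4i$ has modulus at most

$$
\frac{\min\{w_j,\pi/|\omega|\}\;|1-e^{2\mathrm iw_j\omega}|}{Mw_j^{3/2}}\le\frac{2\pi\gamma_j}{M\sqrt{w_j}} .
$$

These groups of four slots are equally spaced translates of one another, multiplied by the signs $\epsilon_i$. A tail of block $j$ consists of consecutive whole groups and at most one partial group. By (5), its transform has modulus at most

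$$
\frac{c_j}{\sqrt{Mw_j}},\qquad c_j=20\pi\gamma_j+\frac2{\sqrt M}. \tag{7}
$$

Block $j$ contributes to $\tau_r^*$ only when $r\le8Mw_j$. Consequently,

$$
\|\tau^*\|_2^2\le8\sum_{i,j}c_ic_j2^{-|i-j|}\le24\sum_jc_j^2\le C(1+J/M),
$$

since $\sum_j\gamma_j^2$ is bounded by two geometric series. Lemma 1 gives $C_L\le C$.

*The drop schedules.* For each $j$, each program and each offset $o\in\{1,\dots,4^j\}$, define a schedule as follows. Run word $0$ in $(2Mw_j,4Mw_j]$, and run word $t\ge1$ in slot $2t-1$ of block $j$. The $\nu$-th edge of a word is dropped at hop $(\nu-1)4^j+o$ of its interval.

No two schedules drop the same edge at the same hop. Different scales or offsets use different hops, and Property 1 covers the remaining case.

Intact hops preserve $z^\top x_k$. Under a schedule of scale $j$, this quantity is constant on every other block, so those blocks contribute zero. Hence

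$$
z^\top\sum_ka_kx_k=\frac1{M\sqrt{w_j}}\sum_{i=1}^M\epsilon_i(y_{2i-1}-y_{2i})\ge\frac\beta{\sqrt{w_j}} .
$$

There are $B4^j$ schedules of scale $j$. The squared errors, summed over all schedules, are therefore at least $(JB\beta^2/W)\|X\|_F^2$.

*The RES sequence.* Let $s$ be the number of schedules and $q'=qp^{|\mathcal E|-1}$. Take $q$ small enough that $sq\le p$ and $q'\ge q/2$. Assign the schedules to disjoint events of probability $q'$ each.

At any hop, these events give mass at most $q'$ to each graph with one missing edge. They give mass at most $sq'\le p^{|\mathcal E|}$ to the intact graph, and none to other graphs. Subtracting these masses from the law of independent edge sampling leaves a nonnegative measure of mass $1-sq'$. On the remaining event, draw each $\mathcal G_k$ from its normalized remainder. This is an RES sequence with the required error. ∎

## Appendix D. Proof of Lemma 3

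We first show how edge drops can enforce linear equations. Consider $\nu$ real variables and a system of *permanent* homogeneous integer equations with a nonzero solution. A *switch* is an optional equation stating that two distinct variables are equal. Assume absolute bounds on the coefficients, on the number of variables per equation, and on the number of equations and switches per variable.

For a set $Q$ of switches, let $V_Q$ be the solution space of $Q$ together with the permanent equations. Let $\mathcal R_Q(\xi)$ be the Euclidean norm of their residuals at $\xi\in\mathbb R^\nu$.

**Lemma 6.** *There are a simple bounded-degree graph with $\mathcal O(\nu)$ nodes, a distinct edge for each switch, and an isometric embedding of $\mathbb R^\nu$ into its signals such that $\ker(I-P)=V_\emptyset$ and the following holds. Suppose that $Q\ne\emptyset$, $\Lambda\ge1$ and*

$$
\operatorname{dist}(\xi,V_Q)^2\le\Lambda\,\mathcal R_Q(\xi)^2\qquad\text{for all }\xi. \tag{8}
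$$

*For $0<\delta\le1/2$, there is a word of length $\mathcal O(|Q|^3\Lambda\log(1/\delta))$ in the edges of $Q$ whose every run has matrix product within $\delta$, in operator norm, of the orthogonal projection onto $V_Q$.*

*Proof.* Write $\mathcal R_\emptyset(\xi)^2=\xi^\top A\xi$, where $A$ is an integer positive semidefinite matrix. Let $H$ be the adjacency matrix of the switches. Put $d_i=\sum_j(|A_{ij}|+H_{ij})$ and $D=8\max_id_i$.

For each variable $i$, create two groups $(i,+)$ and $(i,-)$ of $D$ nodes. Join them by a regular bipartite graph of degree $D-d_i$. For $i\ne j$ and signs $s,s'$, join $(i,s)$ to $(j,s')$ by a regular bipartite graph of degree $|A_{ij}|+ss'A_{ij}+H_{ij}$. Assign to the switch $\xi_i=\xi_j$ one edge between $(i,+)$ and $(j,+)$.

Embed $\xi$ as the signal equal to $\pm\xi_i/\sqrt{2D}$ on $(i,\pm)$. Counting neighbors shows that $S$ preserves the embedded space and acts on it as $2DI-2A$.

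Now let $y'$ be orthogonal to that space. The edges between the two groups of each variable contribute at most $D\|y'\|^2$ to $y'^\top Sy'$, by comparison with $K_{D,D}$. The other edges form a graph of degree at most $D/4$ and contribute at most $D\|y'\|^2/2$. Since $A$ is singular, $\rho=2D$. For $y=\xi+y'$, we obtain

$$
y^\top(I-P)y\ge\xi^\top A\xi/D+\|y'\|^2/4 .
$$

In particular, $\ker(I-P)=V_\emptyset$.

Let $b_e$ be the incidence vector of the edge of a switch $\xi_i=\xi_j$, and put $\Delta_e=b_eb_e^\top/\rho$. Then $\xi_i-\xi_j=\sqrt{2D}\,(b_e^\top y-b_e^\top y')$ and $\sum_e(b_e^\top y')^2\le\rho\|y'\|^2$. As $D$ is bounded, (8) implies

$$
\operatorname{dist}(y,V_Q)^2\le C\Lambda\sum_{e\in Q}y^\top(I-P+\Delta_e)y. \tag{9}
$$

The rest is the standard argument for cyclic projections. A sweep drops each edge of $Q$ once. After merging consecutive intact hops, it is a product of at most $2|Q|+1$ positive semidefinite contractions, each of which fixes $V_Q$ pointwise.

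Suppose that a sweep reduces $\|y\|^2$ by $\eta^2$. By (6), every intermediate vector is within $\sqrt{2|Q|+1}\,\eta$ of $y$. Applying (6) at the factor $P-\Delta_e$ then gives

$$
y^\top(I-P+\Delta_e)y\le\big(1+\sqrt{2|Q|+1}\big)^2\eta^2 .
$$

By (9), each sweep multiplies the squared norm on $V_Q^\perp$ by at most $1-c/(|Q|^2\Lambda)$. Repeating the sweep gives the required word. ∎

*The equations.* For every $m$, there is a bounded-degree graph on $m^2$ vertices whose Laplacian spectral gap is at least an absolute constant [12]. Give each vertex $b$ a source variable $v_b$, and impose $v_b=v_{b'}$ along the edges.

Attach to each $b$ its own module with variables $s_0,\dots,s_\ell$, $f_0,\dots,f_\ell$ and $f'_1,\dots,f'_\ell$. Its permanent equations are

$$
s_{j-1}=2s_j,\qquad f_j+f'_j=s_{j-1}\quad(1\le j\le\ell),\qquad f_\ell=0 .
$$

Its switches are $f_{j-1}=f_j$ and $f_{j-1}=f'_j$ for each $j$, and the loading switch $s_\ell=v_b$. Lemma 6 gives a graph with $\mathcal O(m^2\ell)$ nodes. Let $x$ have all source variables equal to $1/m$ and all module variables zero.

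Fix a module $b$. For $\theta\in\{0,2/m,4/m,\dots,1\}$, let $\psi_\theta$ be the vector supported on this module with

$$
s_j=2^{-j},\qquad f_j=\operatorname{dist}(\theta,2^{1-j}\mathbb Z),\qquad f'_j=2^{1-j}-f_j .
$$

It satisfies the permanent equations. Since $f_j=\min\{f_{j-1},2^{1-j}-f_{j-1}\}$, it also satisfies at least one of the two switches for each $j$. Choose one for each $j$ to form $Q_\theta$. These equations determine the module from $s_0$, so their solutions in the module are the multiples of $\psi_\theta$.

We have $1\le\|\psi_\theta\|\le2$. Adjacent grid points satisfy $\|\psi_\theta-\psi_{\theta'}\|^2\le8\ell/m^2$, so the squared sine of the angle between these vectors is at most $8\ell/m^2$. Also, $\psi_1-\psi_0$ is the coordinate vector of $f_0$, which is orthogonal to $\psi_0$. The normalized vectors therefore satisfy $\hat\psi_0^\top\hat\psi_1\le\sqrt3/2$.

*Verification of (8).* Let $Q=Q_\theta$ and $R=\mathcal R_Q(\xi)$. Replacing the source variables by their mean moves $\xi$ by $\mathcal O(R)$. Keep $s_0$ in every module, and keep $f_0,\dots,f_{\ell-1}$ in the modules other than $b$. Solve for the remaining variables in the order

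$$
s_1,\dots,s_\ell,\ f_\ell,\ f'_\ell,\ f_{\ell-1},\ f'_{\ell-1},\dots,f_0 .
$$

In a module with residual norm $R'$, each $s_j$ moves by at most $R'$, and every other variable by at most $(3\ell+1)R'$. Summing squares gives $\Lambda=\mathcal O(\ell^3)$.

For $Q_0$ together with the loading switch, first make the same correction. The loading residual is then $\mathcal O(\ell^{3/2}R)$. Remove it by adding a multiple of $\psi_0$, whose entry $s_\ell$ is $1/m$. This gives $\Lambda=\mathcal O(m^2\ell^3)$.

*The programs.* Word $0$ of program $b$ projects onto the solutions of $Q_0$ and the loading switch. Word $t\ge1$ moves $\theta$ along the grid from its current endpoint, initially $0$. It stops at $\theta_t=1$ if $\chi_t=1$, and at $\theta_t=0$ otherwise. At each new grid point it projects onto $V_{Q_\theta}$.

Implement every projection by Lemma 6 with $\delta=m^{-3}$. Word $0$ has length $\mathcal O(m^2\ell^7)$ and the others have length $\mathcal O(m\ell^7)$, so $W=\mathcal O(m\ell^8)$ suffices. Different programs use different edges, which gives Property 1.

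A program has at most $Mm+1\le m^2$ projections. The actual product through word $t$ is thus within $1/m$ of the product $\Pi_t$ of exact projections. This remains true after further intact hops, because $P\Pi_t=\Pi_t$.

Put $\phi=(x+\psi_0)/\|x+\psi_0\|$, and let $\Pi'$ project onto the permanent solutions in the other modules. The first projection is $\phi\phi^\top+\Pi'$, and the later ones are $xx^\top+\hat\psi_\theta\hat\psi_\theta^\top+\Pi'$. Hence

$$
\Pi_t=\big((\phi^\top x)x+r_t\hat\psi_{\theta_t}\big)\phi^\top+\Pi',
$$

where $\phi^\top x\ge1/\sqrt5$ and $r_0=\phi^\top\hat\psi_0\ge1/\sqrt2$. Each grid step multiplies the amplitude by a positive cosine, and the product of the squared cosines is at least $1-8\ell M/m\ge0.9$. So $0.94\,r_0\le r_t\le r_0$, and

$$
\epsilon_i(\Pi_{2i-1}-\Pi_{2i})=\zeta_i\phi^\top,\qquad\zeta_i=r\hat\psi_1-r'\hat\psi_0\ \text{ for some }r,r'\in[0.94\,r_0,\,r_0]. \tag{10}
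$$

Let $z$ be the projection onto $V_\emptyset$ of the coordinate vector of $f_0$. Then $z^\top\zeta_i=r/\|\psi_1\|$, and

$$
\epsilon_i(y_{2i-1}-y_{2i})\ge\frac{0.94}{2\sqrt{10}}-\frac2m\ge\frac1{10}.
$$

This is Property 2. ∎

## Appendix E. Proofs of the Lower Bounds

**Proof of the lower bounds in Theorem 1.** A single edge, with $a_1=1$ as the only nonzero coefficient and $x=(1,-1)^\top/\sqrt2$, shows that $\Gamma\ge1$. This proves (2) when $n$ is bounded, and the bound $cN$ when $N<6$. Section 5 proved the bound $cN$ for $N\ge6$.

In Lemma 3, both the number of nodes and $8MW$ are at most $C_1m^2\ell^7$ for an absolute constant $C_1$. For large $n$, choose the largest $\ell$ with $C_1m^2\ell^7\le n$. Then $m\ge M\ge\sqrt n/(\log n)^C$.

Take $J=\min\{M,\,1+\lfloor\log_4(K/n)\rfloor\}$. The filter of Lemma 2 has order $8MW4^{J-1}\le K$ and gives $\Gamma\ge cJm/\ell^8$. Since $1+\lfloor\log_4(K/n)\rfloor\ge c\log2K/\log2n$, we get

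$$
\Gamma(N,K)\ge\frac{c\min\{n,\sqrt n\log2K\}}{(\log2n)^C}.
$$

For $n=N$, this is (2). For $n=K$, it gives (2) because $\sqrt K\log2K\le CK$. ∎

**Proof of (4).** Choose $\ell$ as above with $n=K$, and take the filter of Appendix C with $J=1$. Under each of its $m^2$ schedules, (10) shows that it acts on time-constant signals as

$$
W^{-1/2}(\zeta\phi^\top+E),\qquad\zeta=\frac1M\sum_i\zeta_i,\qquad\|E\|\le\frac2m .
$$

Here $\|\zeta\|\le2$ and $\phi^\top\zeta\le r_0^2(\sqrt3/2-0.94)\le-1/30$.

Suppose that $\|y\|\le180|\phi^\top y|$, and put $y^+=(\zeta\phi^\top+E)y$. Since $m\ge2^{15}$, we have $\|Ey\|\le|\phi^\top y|/60$. Therefore

$$
|\phi^\top y^+|\ge|\phi^\top y|/60,\qquad\|y^+\|\le3|\phi^\top y|\le180|\phi^\top y^+| .
$$

Starting from $y=x$ and iterating gives $\|(\zeta\phi^\top+E)^Lx\|\ge60^{-L}/\sqrt5$.

Since $a_0=0$, Appendix A and (7) give $|h(\lambda,\omega)|\le2\tau_1^*\le C/\sqrt{MW}$. Multiply the filter by $c\sqrt{MW}$, so that $|h|\le1$ and $C_L^2\le Cm^2\ell^7$. Use this filter everywhere in the network, and let every input feature equal $\varepsilon x\mathbf 1^\top$. The nominal output is zero.

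With the linear activation $u\mapsto C_\sigma u$, each schedule produces an output of squared norm at least $(cM)^L(C_\sigma F)^{2L}\|X\|_F^2$. The network with $\sigma=C_\sigma\tanh$ has this linear network as its derivative at zero. There are finitely many schedules, so the same bound holds for it, with a smaller $c$, at some fixed $\varepsilon>0$.

The RES sequence of Appendix C now gives

$$
\mathbb E\|\tilde\Phi-\Phi\|_F^2\ge\frac q2\,m^2(cM)^L(C_\sigma F)^{2L}\|X\|_F^2 .
$$

Substituting $m^2\ge cC_L^2/\ell^7$ and $M\ge\sqrt K/(\log K)^C$ proves (4). ∎

## References

[1] F. Gama, J. Bruna and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] E. Isufi, A. Loukas, A. Simonetto and G. Leus, "Filtering random graph processes over random time-varying graphs," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] Z. Gao, E. Isufi and A. Ribeiro, "Stability of graph convolutional neural networks to stochastic perturbations," *Signal Process.*, 2021, arXiv:2106.10526.

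[4] X. Wang, E. Ollila and S. A. Vorobyov, "Graph convolutional neural networks sensitivity under probabilistic error model," arXiv:2203.07831.

[5] L. Testa et al., "Stability of graph convolutional neural networks through the lens of small perturbation analysis," arXiv:2312.12934.

[6] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu and X. Dong, "On the stability of graph convolutional neural networks: A probabilistic perspective," *NeurIPS*, 2025, arXiv:2506.01213.

[7] S. Hadou, C. I. Kanatsoulis and A. Ribeiro, "Space-time graph neural networks with stochastic graph perturbations," arXiv:2210.16270.

[8] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[9] A. Paszkiewicz, "The Amemiya–Ando conjecture falls," arXiv:1203.3354.

[10] E. Kopecká and A. Paszkiewicz, "Strange products of projections," arXiv:1508.05029.

[11] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

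[12] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. System Sci.*, vol. 22, 1981.
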